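\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\begin{document}

\title[Minimaxity of Tikhonov regularization]
{On a Short Proof of Asymptotic Minimaxity\\ of Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ermakov showed that, for linear inverse problems in Gaussian noise, Tikhonov
regularization attains the sharp asymptotics of the minimax risk over a ball in
the Besov space $B^r_{2\infty}$. We give a short elementary proof. The lower
bound comes from reflecting a Gaussian parameter about its posterior mean. It
uses a prior that does not depend on the noise level, and it needs neither
conditioning on the ball nor exponential inequalities. This bound holds for
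arbitrary nonzero eigenvalues and noise variances.
\end{abstract}

\subjclass[2020]{62G08, 62C20, 62J07, 65R30}
\keywords{Tikhonov regularization, linear inverse problem, Besov ball,
asymptotic minimaxity, Pinsker theorem}

\maketitle

\section{\bf Introduction}

Tikhonov regularization \cite{tik} gives the Bayes estimator when both the noise
and the prior are Gaussian. Ermakov \cite{er1} found that it also has two minimax
properties when the tail sums of the squared Fourier coefficients of the solution
decay at a prescribed power rate. For the trigonometric basis this restriction
describes a ball in $B^r_{2\infty}$. With suitable penalties, the method is exactly
minimax among linear estimators and asymptotically minimax, with the sharp
constant, among all estimators. The second assertion is the main one. It is a
counterpart of Pinsker's theorem for ellipsoids \cite{pin,ts,jo}, and its
difficulty lies in the lower bound.

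The only proof of this bound known to us is that of \cite{er1}, given again in
\cite{er2}. A Gaussian prior is placed on a window of frequencies that moves with
the noise level. The prior is conditioned on the ball, and the Bayes estimators
for the two priors are compared. The comparison leaves an \emph{additive}
remainder, which has to vanish faster than the minimax risk itself. This is
derived from an exponential inequality for quadratic forms \cite{hs}. Finally,
the frequencies on both sides of the window are shown to be negligible.

We replace this comparison by an inequality with a \emph{relative} error. If a
Gaussian prior leaves mass $p$ outside the parameter set, then the minimax risk is
at least $1-\sqrt{6p}$ times the Bayes risk (Proposition \ref{p1}). The proof takes
a few lines and rests on the parallelogram identity. Now $p$ need only be a small
constant, so one prior serves for all small noise levels, and Markov's inequality
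is enough to estimate $p$. The window, the conditioned prior, its Bayes estimator
and the exponential inequality all disappear.

The use of a Gaussian prior with slightly reduced variances is Pinsker's idea
\cite{pin}. The argument of Section \ref{s3} is Ermakov's \cite{er1}; we include it
for completeness, in a form that covers both upper bounds. Proposition \ref{p1}
combines a two-point argument in the manner of Le Cam (see \cite[Chapter 2]{ts})
with a reflection familiar in simulation as the method of antithetic variates
\cite{hm,dk}. A related symmetrization, by two independent draws from the
posterior, is used in \cite{pn} for lower bounds in robust estimation. No result of
these works is assumed below.

Throughout, $f_\epsilon\sim g_\epsilon$ means that $f_\epsilon/g_\epsilon\to1$ as
$\epsilon\to0$, and $E[X;G]$ stands for $E[X\mathbf 1_G]$.

\section{\bf Main Results}

Let $A$ be a known self-adjoint operator in a separable Hilbert space, having an
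orthonormal basis of eigenvectors with eigenvalues $a_j\ne0$. The unknown vector
$x$ is observed through $Ax$ in Gaussian noise of level $\epsilon>0$. In the
eigenbasis the observations are
\begin{equation}\label{model}
y_j=a_jx_j+\epsilon\sigma_j\xi_j,\qquad j\ge1,
\end{equation}
where the $\sigma_j>0$ are known and the $\xi_j$ are independent standard normal
variables. An estimator is any measurable sequence-valued function of
$y=\{y_j\}$. The loss is $\|\hat x-x\|^2=\sum_j(\hat x_j-x_j)^2$. As in \cite{er1},
an estimator is called linear if $\hat x_j=\lambda_jy_j$ with real constants
$\lambda_j$.

For given $r>0$ and $P_0>0$, the solution is known to belong to the
set\footnote{We correct two misprints of \cite{er1}, in agreement with the proofs
there and with \cite{er2}. The sum in \eqref{ball} starts at $k$ rather than at
$1$, and the risk in Theorem \ref{t1} involves $(j+1)^{-2r}$ rather than
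$(j-1)^{-2r}$.}
\begin{equation}\label{ball}
B^r_{2\infty}=\Bigl\{x:\ \sum_{j\ge k}x_j^2\le L_k\ \text{ for all }k\ge1\Bigr\},
\qquad L_k=P_0k^{-2r}.
\end{equation}

A positive summable sequence $t=\{t_j\}$ defines the Tikhonov estimator
$\hat x^t$, whose $j$th coordinate minimizes
$(y_j-a_ju)^2/(\epsilon\sigma_j)^2+u^2/t_j$ over $u$. Explicitly,
\begin{equation}\label{tra}
\hat x^t_j=\lambda_j(t)y_j,\qquad
\lambda_j(t)=\frac{a_jt_j}{a_j^2t_j+\epsilon^2\sigma_j^2}.
\end{equation}
We put
\[
s_j=\frac{\epsilon\sigma_j}{|a_j|},\qquad
v_j(t)=\frac{t_js_j^2}{t_j+s_j^2},\qquad
R_\epsilon(t)=\sum_{j\ge1}v_j(t).
\]
The two theorems concern the sequences
\[
d_j=P_0\bigl(j^{-2r}-(j+1)^{-2r}\bigr),\qquad b_j=2rP_0j^{-2r-1}.
\]
The mean value theorem gives $b_{j+1}\le d_j\le b_j$, and so
\begin{equation}\label{tails}
\sum_{j>k}b_j\le\sum_{j\ge k}d_j=L_k\le\sum_{j\ge k}b_j .
\end{equation}

The result for linear estimators requires a monotonicity condition.

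\smallskip
\noindent{\bf A.} The sequence $\sigma_j^2/(a_j^2d_j)$, $j\ge1$, is nondecreasing.

\begin{thm}[Ermakov]\label{t1}
Under {\rm A}, for every $\epsilon>0$ the estimator $\hat x^d$ is minimax over
$B^r_{2\infty}$ among linear estimators. Its maximal risk is
\[
R_\epsilon(d)=\epsilon^2\sum_{j\ge1}
\frac{\sigma_j^2d_j}{a_j^2d_j+\epsilon^2\sigma_j^2}.
\]
\end{thm}

For the main theorem, monotonicity is needed only from some index $j_0$ on.

\smallskip
\noindent{\bf B.} The sequence $\sigma_j^2j^{2r+1}/a_j^2$, $j\ge j_0$, is
nondecreasing.

\begin{thm}[Ermakov]\label{t2}
Under {\rm B}, the estimator $\hat x^b$, with weights
\[
\lambda_j(b)=\frac{a_j}{a_j^2+(2rP_0)^{-1}\epsilon^2\sigma_j^2j^{2r+1}},
\]
is asymptotically minimax. Namely, with the infimum taken over all estimators,
\[
\sup_{x\in B^r_{2\infty}}E_x\|\hat x^b-x\|^2
\sim\inf_{\hat x}\sup_{x\in B^r_{2\infty}}E_x\|\hat x-x\|^2
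\sim R_\epsilon(b),
\]
where
\[
R_\epsilon(b)=\epsilon^2\sum_{j\ge1}
\frac{\sigma_j^2}{a_j^2+(2rP_0)^{-1}\epsilon^2\sigma_j^2j^{2r+1}}.
\]
\end{thm}

Conditions A and B are conditions A and B3 of \cite{er1}, with nonstrict
inequalities allowed. The statement of Theorem \ref{t2} in \cite{er1} also requires
that $|a_j|$ be eventually nonincreasing (B1) and that $\sigma_j$ be bounded away
from zero and infinity (B2). The version in \cite{er2} requires instead, in our
notation, that $\inf_j\sigma_j/|a_j|>0$. We use none of these extra assumptions,
and B itself enters only in the upper bound.

We illustrate the theorem with the two types of spectrum considered in \cite{er1}.
In both examples $\sigma_j=1$, and B holds.

\begin{ex}
Take $|a_j|=Cj^{-\gamma}$ with $C>0$ and $\gamma\ge0$. Put $\beta=2r+2\gamma+1$ and
$N=(2rP_0C^2\epsilon^{-2})^{1/\beta}$. Then
$v_j(b)=(\epsilon/C)^2j^{2\gamma}/(1+(j/N)^\beta)$. Comparison with the integral
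$\int_0^\infty u^{2\gamma}(1+u^\beta)^{-1}du$ gives
\[
R_\epsilon(b)\sim
\frac{\pi\,(2rP_0)^{(2\gamma+1)/\beta}}{\beta\sin\bigl(\pi(2\gamma+1)/\beta\bigr)}
\Bigl(\frac{\epsilon}{C}\Bigr)^{4r/\beta}.
\]
The rate agrees with \cite{er1}, while the constant differs from the one printed
there.
\end{ex}

\begin{ex}
Take $|a_j|=Cj^{-\alpha}\exp\{-Dj^\gamma\}$ with $C,D,\gamma>0$, and put
$N=(|\log\epsilon|/D)^{1/\gamma}$. For fixed $0<\delta<1$, the sum of $s_j^2$ over
$j\le(1-\delta)N$ is $O(\epsilon^c)$ for some $c>0$, whereas $v_j(b)\sim b_j$
uniformly in $j\ge(1+\delta)N$. Since $v_j(b)\le\min(s_j^2,b_j)$ and $\delta$ is
arbitrary,
\[
R_\epsilon(b)\sim P_0N^{-2r}=P_0D^{2r/\gamma}|\log\epsilon|^{-2r/\gamma}.
\]
\end{ex}

\section{\bf Proof of Theorem \ref{t1}}\label{s3}

\noindent\emph{Lower bound.}
For a linear estimator, write $w_j=1-a_j\lambda_j$. Then
\begin{equation}\label{coord}
E_x(\lambda_jy_j-x_j)^2=w_j^2x_j^2+(1-w_j)^2s_j^2 .
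\end{equation}
When $x_j^2=t_j$, the minimum of this expression is $v_j(t)$. It is reached at
$w_j=s_j^2/(t_j+s_j^2)$, that is, at $\lambda_j=\lambda_j(t)$. By \eqref{tails}, the
point $\{\sqrt{d_j}\}$ belongs to $B^r_{2\infty}$. At this point every linear
estimator has risk at least $R_\epsilon(d)$.

\smallskip
\noindent\emph{Upper bound.}
Consider any positive summable $t$ such that $\sum_{j\ge k}t_j\ge L_k$ for all $k$
and $s_j^2/t_j$ is nondecreasing for $j\ge j_0$. By \eqref{coord}, with
$w_j=s_j^2/(t_j+s_j^2)$,
\[
E_x\|\hat x^t-x\|^2=R_\epsilon(t)+\sum_{j\ge1}w_j^2(x_j^2-t_j).
\]
For $j\ge j_0$ the numbers $w_j\in(0,1)$ are nondecreasing, so
$w_j^2=\sum_{k=j_0}^jc_k$ with $c_k\ge0$ and $\sum_kc_k\le1$. Hence, for
$x\in B^r_{2\infty}$,
\[
\sum_{j\ge j_0}w_j^2(x_j^2-t_j)=\sum_{k\ge j_0}c_k\sum_{j\ge k}(x_j^2-t_j)\le0,
\]
the double series being absolutely convergent. Since $x_j^2\le P_0$, we obtain
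\begin{equation}\label{upper}
\sup_{x\in B^r_{2\infty}}E_x\|\hat x^t-x\|^2
\le R_\epsilon(t)+P_0\sum_{j<j_0}w_j^2 .
\end{equation}
By A and \eqref{tails} we may take $t=d$ and $j_0=1$. The last sum is then empty,
and the theorem follows. \qed

\section{\bf Proof of Theorem \ref{t2}}

\noindent\emph{Upper bound.}
By B and \eqref{tails}, inequality \eqref{upper} applies to $t=b$. Its last term is
$O(\epsilon^4)$, because $w_j\le s_j^2/b_j$. This is $o(R_\epsilon(b))$, because
$R_\epsilon(b)\ge v_1(b)\sim\epsilon^2\sigma_1^2/a_1^2$.

\smallskip
\noindent\emph{Lower bound.}
We first prove an inequality valid for any parameter set.

\begin{proposition}\label{p1}
Let $t$ be positive and summable, and let $\eta$ have independent coordinates
$\eta_j$ with laws $N(0,t_j)$. Let $\Theta\subset\ell_2$ be a nonempty Borel set,
and put $p=P(\eta\notin\Theta)$. Then, for every $\epsilon>0$ and every estimator
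$\hat x$ in the model \eqref{model},
\[
M:=\sup_{x\in\Theta}E_x\|\hat x-x\|^2\ge\bigl(1-\sqrt{6p}\,\bigr)R_\epsilon(t).
\]
\end{proposition}

\begin{proof}
Take $\eta$ independent of the noise, and generate $y$ by \eqref{model} with
$x=\eta$. Put $\zeta=\eta-\hat x^t$. The pairs $(\zeta_j,y_j)$ are independent
centered Gaussian vectors. By \eqref{coord} and \eqref{tra},
\[
E\zeta_j^2=v_j(t),\qquad
E\zeta_jy_j=a_jt_j-\lambda_j(t)(a_j^2t_j+\epsilon^2\sigma_j^2)=0 .
\]
Thus $\zeta$ is symmetric and independent of $y$. Consider
\[
\eta=\hat x^t+\zeta\qquad\text{and its reflection}\qquad\eta'=\hat x^t-\zeta .
\]
Since $\hat x^t$ is a function of $y$, the pairs $(\eta,y)$ and $(\eta',y)$ have the
same law. Therefore
\[
M\ge E\bigl[\|\hat x-\eta\|^2;\eta\in\Theta\bigr]
=E\bigl[\|\hat x-\eta'\|^2;\eta'\in\Theta\bigr],
\]
and the event $G=\{\eta\in\Theta,\ \eta'\in\Theta\}$ satisfies $P(G^c)\le2p$. By the
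parallelogram identity,
\[
\tfrac12\|\hat x-\eta\|^2+\tfrac12\|\hat x-\eta'\|^2
=\|\hat x-\hat x^t\|^2+\|\zeta\|^2\ge\|\zeta\|^2 .
\]
Integrating over $G$, we get
\[
M\ge E\bigl[\|\zeta\|^2;G\bigr]=\sum_{j\ge1}\bigl(v_j(t)-E[\zeta_j^2;G^c]\bigr).
\]
Finally, $E\zeta_j^4=3v_j(t)^2$, so the Cauchy--Schwarz inequality gives
$E[\zeta_j^2;G^c]\le\sqrt{6p}\,v_j(t)$.
\end{proof}

Fix $0<q<1$ and an integer $m\ge1$. We apply Proposition \ref{p1} with
\[
\Theta=B^r_{2\infty},\qquad t_j=q\,b_{j+m}.
\]
Neither $t$ nor $p$ depends on $\epsilon$.

To estimate $p$, put $S_k=\sum_{j\ge k}\eta_j^2$. By \eqref{tails} and the
monotonicity of $t_j$,
\[
ES_k=\sum_{j\ge k}t_j\le qL_k,\qquad
\sum_{j\ge k}t_j^2\le t_kL_k\le\frac{2rL_k^2}{k+m}.
\]
The variables $\eta_j^2-t_j$ are independent and centered, with second moments
$2t_j^2$ and fourth moments $60t_j^4$. Expanding the fourth power for finite sums
and using Fatou's lemma, we find
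\[
E(S_k-ES_k)^4\le60\sum_{j\ge k}t_j^4+24\sum_{k\le i<j}t_i^2t_j^2
\le60\Bigl(\sum_{j\ge k}t_j^2\Bigr)^2\le\frac{240r^2L_k^4}{(k+m)^2}.
\]
If $\eta\notin B^r_{2\infty}$, then $S_k-ES_k>(1-q)L_k$ for some $k$. Markov's
inequality yields
\begin{equation}\label{mass}
p\le\sum_{k\ge1}\frac{240r^2}{(1-q)^4(k+m)^2}\le\frac{240r^2}{(1-q)^4m}.
\end{equation}

Next we compare $R_\epsilon(t)$ with $R_\epsilon(b)$ term by term. Since
$t_j\le b_j$,
\[
\frac{v_j(t)}{v_j(b)}=\frac{t_j}{b_j}\cdot\frac{b_j+s_j^2}{t_j+s_j^2}
\ge\frac{t_j}{b_j}=q\Bigl(\frac{j}{j+m}\Bigr)^{2r+1}.
\]
The right-hand side does not depend on $\epsilon$ and exceeds $q^2$ for all but
finitely many $j$. For each exceptional $j$, the ratio $v_j(t)/v_j(b)$ tends to $1$
as $\epsilon\to0$, because $s_j\to0$. Hence $R_\epsilon(t)\ge q^2R_\epsilon(b)$ for
all sufficiently small $\epsilon$.

For $m$ so large that $6p<1$, Proposition \ref{p1} now gives
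\[
\liminf_{\epsilon\to0}\ \frac1{R_\epsilon(b)}\,
\inf_{\hat x}\sup_{x\in B^r_{2\infty}}E_x\|\hat x-x\|^2
\ge q^2\bigl(1-\sqrt{6p}\,\bigr).
\]
Let $m\to\infty$, so that $p\to0$ by \eqref{mass}, and then let $q\to1$. The lower
limit is thus at least $1$, which matches the upper bound. \qed

\end{document}
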